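# A Short Proof of the Estimation Bound for Off Environment Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off environment evaluation corrects a simulator with a density ratio learned by convex risk minimization. Katdare, Liu and Driggs-Campbell state that the learned ratio converges in supremum norm at rate $n^{-1/4}$. We give a self-contained proof from one calculus inequality and Markov's inequality. On a finite sample space it yields their bound for every bounded class containing the true ratio, with an explicit constant and for every $n$, provided the penalty weight is $O(n^{-1/2})$. On infinite spaces the bound as printed is false, even for a single ReLU unit. There the same proof yields it under two further conditions, neither of which can be omitted.

## I. Introduction

A policy tested in simulation can behave differently on a robot, because the dynamics differ. Katdare, Liu and Driggs-Campbell [1] learn the ratio of the two transition laws and use it to reweight simulated trajectories. Their main result, Theorem 5.1, bounds the supremum-norm error of a ratio learned from $n$ samples. Their other guarantees rest on it.

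The usual analysis of this estimator has two parts: the population risk grows away from the true ratio, and the empirical risk concentrates. We replace both with one calculation. We exponentiate the excess loss of one pair of samples and apply the arithmetic–geometric mean inequality. What remains is a function of one variable, with zero derivative at the true ratio and negative second derivative.

The statement in [1] leaves the sample space, the leading constant and the penalty weight unspecified, and in that generality it is false. We therefore also examine which conditions it needs.

Our contributions are as follows: (1) we prove the bound of [1] on every finite space, and on general spaces under two conditions that finite spaces satisfy automatically; (2) we recover the guarantees for the transition ratio and the return; and (3) we show by counterexample that none of the added conditions can be dropped.

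Section II discusses earlier work and Section III fixes notation. Section IV states the results, Section V proves them, and Section VI gives the counterexamples. Section VII concludes.

## II. Related Work

We first describe earlier analyses of the estimator, and then the origin of our technique.

### A. Ratio Estimation by Convex Risk Minimization

The estimator is due to Nguyen, Wainwright and Jordan [2], who derive Hellinger rates from bracketing entropy and empirical process theory. The proof in [1] is deferred to a separate supplement, which we have not seen. The paper outlines it as a bound for empirical risk minimization followed by a Taylor expansion. A sequel [3] states a related bound with an explicit Rademacher complexity term.

The closest proof we know is that of Amortila, Foster and Krishnamurthy [4, Appendix J.3], who give a fast rate over a finite class. They treat the logarithmic part of the loss in a separate concentration step and use auxiliary lemmas. Unlike us, they need no lower bound on the functions. The fast rate is thus not new. Our simplification is to handle both parts of the loss, and the curvature of the risk, in one inequality.

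### B. Exponential Moment Arguments

Bounding an exponential moment of the excess loss and summing over a cover is a classical method for likelihood estimators [5], [6]. Lemma 5.1 below is an instance of the central condition studied in [7]. We borrow this method, but use no theorem from these works.

## III. Preliminaries

This section defines the estimator and recalls the statement to be proved.

### A. The Estimator

Let $P,Q$ be distributions on $\Omega$ with density ratio $g^*=dP/dQ$. If $\Omega$ is countable, we take $Q(x)>0$ for all $x$, so that the ratio is defined everywhere. All functions are measurable. We write $\|f\|_\infty=\sup|f|$ and $\|f\|_Q^2=\mathbb E_Qf^2$.

The data are $n$ i.i.d. pairs $(x_i,x_i')$ with $x_i\sim P$ and $x_i'\sim Q$. The two members of a pair may be dependent. Set
$$L_n(g)=\frac1n\sum_{i=1}^n\big[g(x_i')-\log g(x_i)\big].$$
The estimator $\hat g_n$ minimizes $L_n(g)+\frac{\lambda_n}{2}I(g)^2$ over a class $\mathcal G$, where $\lambda_n\ge0$ and $I$ is a real-valued penalty. Put $\rho_n=\lambda_nI(g^*)^2$. When $g^*\in\mathcal G$, minimality gives
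$$L_n(\hat g_n)-L_n(g^*)\le\rho_n/2.\tag{3.1}$$
Our upper bounds use no other property of the minimization.

### B. The Bound of Katdare et al.

For a class with values in $[\nu,\mu]$ that contains $g^*$, Theorem 5.1 of [1] asserts that, for sufficiently large $n$ and with probability at least $1-\delta$,
$$\|\hat g_n-g^*\|_\infty^2\le Ke^{D_\infty(P\|Q)}\left(\frac{\mu+\max(\log\mu,-\log\nu)}{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}{n}}\right).\tag{3.2}$$
Here $K$ is an unspecified constant and $e^{D_\infty(P\|Q)}=\operatorname{ess\,sup}g^*\ge1$.

### C. Off Environment Evaluation

The ratio of target to simulator transition probabilities is $\zeta=g_1^*/g_2^*$, where $g_1^*$ and $g_2^*$ are the density ratios of $(s,a,s')$ and $(s,a)$. It is estimated by $\hat\zeta=\hat g_1/\hat g_2$. The target return over horizon $T$ is
$$J=\sum_{t=0}^T\gamma^t\,\mathbb E\big[\zeta_1\cdots\zeta_t\,r(s_t,a_t)\big],\qquad \zeta_k=\zeta(s_k\mid s_{k-1},a_{k-1}),$$
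where $0<\gamma\le1$ and the expectation is over a fresh simulator trajectory. Replacing $\zeta$ by $\hat\zeta$ defines $\hat J$.

## IV. Error Analysis

We bound the error in $L^2(Q)$, deduce (3.2), and then pass to the return.

### A. Estimation Error

The first assumption combines the two made in [1].

**Assumption 4.1.** Every $g\in\mathcal G$ takes values in $[\nu,\mu]$, where $0<\nu<1<\mu$, and $g^*\in\mathcal G$.

Let $N(\epsilon)$ be the least number of functions $\Omega\to[\nu,\mu]$ needed to approximate every member of $\mathcal G$ within $\epsilon$ in $\|\cdot\|_\infty$. Set $C=64\mu^4/\nu^2$.

**Theorem 4.1.** *Under Assumption 4.1, for every $n\ge1$, $\epsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat g_n-g^*\|_Q^2\le C\left(\frac{\log(N(\epsilon)/\delta)}{n}+\epsilon+\rho_n\right).\tag{4.1}$$

Two conditions turn this into (3.2).

**Assumption 4.2.** For some $\kappa>0$, every $g\in\mathcal G$ satisfies $\|g-g^*\|_\infty^2\le\kappa\|g-g^*\|_Q^2$.

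**Assumption 4.3.** $\epsilon\log N(\epsilon)\to0$ as $\epsilon\to0$. We write $H=\sup_{0<\epsilon\le1}\epsilon\log N(\epsilon)$, which is then finite.

**On a finite space both conditions hold for every class satisfying Assumption 4.1.** Indeed, we can take $\kappa=1/\min_xQ(x)$, and rounding values to a grid gives $N(\epsilon)\le(1+\mu/\epsilon)^{|\Omega|}$.

They also hold on any $\Omega$ if $\mathcal G$ lies in a finite-dimensional space of bounded functions in which only zero vanishes $Q$-almost everywhere. All norms on such a space are equivalent, and its bounded subsets have covering numbers polynomial in $1/\epsilon$.

**Theorem 4.2 (the bound of [1]).** *Let Assumption 4.1 hold. Suppose that $\Omega$ is finite or, more generally, that Assumptions 4.2 and 4.3 hold. Let $\delta\in(0,1)$.*

*(a) If $\rho_n\le\Lambda/\sqrt n$, then for every $n\ge1$, (3.2) holds with probability at least $1-\delta$, with $K=\kappa C(H+1+\Lambda)$.*

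*(b) If $\sqrt n\,\rho_n\to0$, then for every $K>0$ and all sufficiently large $n$, (3.2) holds with probability at least $1-\delta$.*

Part (b) covers any value of $K$ that [1] may intend, including an absolute constant.

### B. Evaluation Error

**Lemma 4.1.** *Suppose that $g_1^*,g_2^*$ and their estimates take values in $[\nu,\mu]$, that both supremum-norm errors are at most $\Delta$, and that $|r|\le R$. Put $\theta=(\mu+\nu)\Delta/\nu^2$. Then $\|\hat\zeta-\zeta\|_\infty\le\theta$. If $\theta T\le1$, then also $|\hat J-J|\le R\,\theta\,T(T+1)$.*

Apply Theorem 4.2(b) to both ratios, with $\delta/2$ in place of $\delta$. For fixed $T$ and $\delta$, both errors in Lemma 4.1 are then $o(n^{-1/4})$ with probability at least $1-\delta$. Under the same conditions, this gives the $n^{-1/4}$ bounds of Lemma 5.1 and Theorem 5.2 of [1] for large $n$.

## V. Proofs

Subsections A and B contain the whole proof of Theorems 4.1 and 4.2.

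### A. One Exponential Inequality

Set $\eta=\nu/(4\mu^2)$, so that $\eta\le\eta\mu\le1/4$.

**Lemma 5.1.** *Under Assumption 4.1, every $g:\Omega\to[\nu,\mu]$ satisfies*
$$\mathbb E\exp\Big(-\frac{n\eta}{2}\big[L_n(g)-L_n(g^*)\big]\Big)\le\exp\Big(-\frac{n\eta^2}{4}\|g-g^*\|_Q^2\Big).$$

*Proof.* For $a,b\in[\nu,\mu]$, let $\phi_a(b)=e^{-\eta(b-a)}+a(b/a)^\eta$. Then $\phi_a(a)=1+a$, $\phi_a'(a)=0$, and
$$\phi_a''(b)=\eta^2e^{-\eta(b-a)}-\frac{\eta(1-\eta)}{b}\Big(\frac ab\Big)^{1-\eta}\le2\eta^2-\frac{3\eta}{4}\cdot\frac{\nu}{\mu^2}=-\eta^2.$$
Hence $\phi_a(b)\le1+a-\frac{\eta^2}{2}(b-a)^2$.

A pair $(x,x')$ contributes the factor $\sqrt{uv}$ to the exponential on the left, where
$$u=e^{-\eta(g(x')-g^*(x'))},\qquad v=\big(g(x)/g^*(x)\big)^\eta.$$
Using $\sqrt{uv}\le(u+v)/2$, $dP=g^*dQ$ and $\mathbb E_Qg^*=1$, we get
$$\mathbb E\sqrt{uv}\le\tfrac12\,\mathbb E_Q\,\phi_{g^*}(g)\le1-\frac{\eta^2}{4}\|g-g^*\|_Q^2.$$
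Multiply over the $n$ independent pairs and use $1-t\le e^{-t}$. ∎

### B. The Estimation Bounds

*Proof of Theorem 4.1.* We may assume $N(\epsilon)<\infty$. Fix a cover of that size. For each $g$ in it, the variable
$$\exp\Big(\frac{n\eta^2}{4}\|g-g^*\|_Q^2-\frac{n\eta}{2}\big[L_n(g)-L_n(g^*)\big]\Big)$$
has mean at most one, by Lemma 5.1. By Markov's inequality, the sum of these variables is at most $N(\epsilon)/\delta$ with probability at least $1-\delta$. On this event, every $g$ in the cover satisfies
$$\|g-g^*\|_Q^2\le\frac2\eta\big[L_n(g)-L_n(g^*)\big]+\frac4{\eta^2}\cdot\frac{\log(N(\epsilon)/\delta)}{n}.$$

Choose $g$ within $\epsilon$ of $\hat g_n$. The logarithm is $1/\nu$-Lipschitz on $[\nu,\mu]$, so (3.1) bounds the bracket by $\rho_n/2+2\epsilon/\nu$. Also, $\|\hat g_n-g^*\|_Q^2\le\|g-g^*\|_Q^2+2\mu\epsilon$. Therefore
$$\|\hat g_n-g^*\|_Q^2\le\frac4{\eta^2}\cdot\frac{\log(N(\epsilon)/\delta)}{n}+\frac{\rho_n}{\eta}+\Big(\frac4{\eta\nu}+2\mu\Big)\epsilon.$$
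Each of the three coefficients is at most $4/\eta^2=C$. ∎

*Proof of Theorem 4.2.* Let $y=\log(1/\delta)/n$. The right side of (3.2) is at least $K(n^{-1/2}+\sqrt y)$, and its left side is at most $\kappa\|\hat g_n-g^*\|_Q^2$.

(a) Take $\epsilon=n^{-1/2}$ in (4.1). If $y\le1$, then $y\le\sqrt y$, so
$$\|\hat g_n-g^*\|_Q^2\le C\big((H+1+\Lambda)n^{-1/2}+\sqrt y\big).$$
If $y>1$, the same inequality holds because its left side is at most $\mu^2\le C$. Multiply by $\kappa$.

(b) Take $\epsilon=c/\sqrt n$ with $0<c<K/(\kappa C)$. Then $\sqrt n$ times the right side of (4.1) tends to $Cc$, which is less than $K/\kappa$. ∎

### C. A Shortcut on Finite Spaces

If only finite $\Omega$ and large $n$ are wanted, even the cover can be dropped. The following argument adapts the basic inequality of [2, Lemma 2].

Let $\hat P,\hat Q$ be the empirical frequencies. Put $q=\min_xQ(x)$, $h=\hat g_n-g^*$, $\ell=\log(\hat g_n/g^*)$ and $\Delta=\|h\|_\infty$. Then $|\ell|\le\Delta/\nu$, and for $a,b\in[\nu,\mu]$,
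$$b-a-a\log\frac ba=\int_a^b\frac{t-a}{t}\,dt\ge\frac{(b-a)^2}{2\mu}.$$
Together with $P=g^*Q$ and (3.1), these give
$$\frac{q\Delta^2}{2\mu}\le\sum_x(Qh-P\ell)\le\frac{\rho_n}2+\sum_x\big[(Q-\hat Q)h-(P-\hat P)\ell\big]\le\frac{\rho_n}2+\Delta Z,$$
where $Z=\|Q-\hat Q\|_1+\|P-\hat P\|_1/\nu$. Solving, $\Delta^2\le2\mu\rho_n/q+(2\mu Z/q)^2$.

Each frequency has variance at most $1/(4n)$, so $\mathbb EZ\le|\Omega|/(\nu\sqrt n)$. By Markov's inequality, with probability at least $1-\delta$,
$$\Delta^2\le\frac{2\mu}{q}\rho_n+\Big(\frac{2\mu|\Omega|}{q\nu\delta}\Big)^2\frac1n.$$
This proves Theorem 4.2(b) again for finite $\Omega$.

### D. The Evaluation Bound

*Proof of Lemma 4.1.* The first claim follows from
$$\hat\zeta-\zeta=\frac{\hat g_1-g_1^*}{\hat g_2}+\frac{g_1^*(g_2^*-\hat g_2)}{\hat g_2\,g_2^*}.$$
Expanding the products gives
$$\Big|\prod_{k\le t}\hat\zeta_k-\prod_{k\le t}\zeta_k\Big|\le\prod_{k\le t}(\zeta_k+\theta)-\prod_{k\le t}\zeta_k.$$
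In the simulator, each $\zeta_k$ has conditional mean one given the past. The right side therefore has mean $(1+\theta)^t-1$, which is at most $2\theta t$ when $\theta t\le1$. Multiply by $R$ and sum over $t\le T$. ∎

## VI. Counterexamples

This section answers three questions:

1. Does Assumption 4.1 alone suffice on an infinite space?
2. Can either of Assumptions 4.2 and 4.3 be omitted?
3. Can the penalty weight decay more slowly?

Each answer is no. In every example the two samples are independent, Assumption 4.1 holds with $\nu=1/2$ and $\mu=3/2$, and (3.2) fails for every fixed $K$ and $\delta$ once $n$ is large.

### A. Any Infinite Discrete Space

We use the standard device of random signs [8]. Let $\Omega$ be countably infinite, and choose disjoint pairs $\{y_k,z_k\}$, $k\ge1$, with $Q(y_k)\le Q(z_k)$. For a sign sequence $\sigma$, define
$$g_\sigma(y_k)=1+\frac{\sigma_k}2,\qquad g_\sigma(z_k)=1-\frac{\sigma_kQ(y_k)}{2Q(z_k)},$$
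and $g_\sigma=1$ elsewhere. Then $P=g_\sigma Q$ is a distribution. Let $\mathcal G$ consist of all the $g_\sigma$.

Draw the signs independently and uniformly. The likelihood involves only the signs of the pairs visited by $x_1,\dots,x_n$. Given the data, the infinitely many other signs remain independent and uniform. At each unvisited pair, any estimator misses $g_\sigma(y_k)$ by at least $1/2$ with conditional probability at least $1/2$. Almost surely this happens for some $k$.

By Fubini's theorem, there is a fixed $\sigma$ for which $\|\hat g_n-g_\sigma\|_\infty\ge1/2$ almost surely, for every $n$. Thus, among discrete spaces, the finite ones are exactly those on which (3.2) holds for all classes satisfying Assumption 4.1.

### B. A Single ReLU Unit

Let $P=Q$ be uniform on $[0,1]^6$, so that $g^*=1$. Take $\lambda_n=0$ and
$$\mathcal G=\{\,1\pm(b-\|x\|_1)_+:0\le b\le1/2\,\}.$$
Assumption 4.3 holds, since $N(\epsilon)\le2(1+1/\epsilon)$. A minimizer exists by compactness.

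Let $S$ be the least value of $\|x\|_1$ among the $2n$ sample points. Almost surely it is attained only once. Since $Q(\|x\|_1\le t)\le t^6$, we have $\Pr(S<n^{-1/5})\le2n^{-1/5}$. Hence $n^{-1/5}\le S<1/2$ with probability tending to one.

On this event, every function with $b\le S$ has the same empirical risk as $g^*$. Taking $b$ slightly above $S$ changes the function at just one sample point, and one choice of sign strictly lowers the risk. Every minimizer therefore has $b>S$, and
$$\|\hat g_n-g^*\|_\infty^2=b^2>n^{-2/5}.$$
So Assumption 4.2 cannot be omitted, even for a neural network with bounded weights.

### C. An Interpolating Class

Let $P=Q$ be uniform on $[0,1]$ and $\lambda_n=0$. Let $\mathcal G$ consist of the constant $1$ and all functions with values in $\{1/2,3/2\}$. Assumption 4.2 holds with $\kappa=1$.

The sample points are almost surely distinct. The minimizers then equal $3/2$ at each $x_i$ and $1/2$ at each $x_i'$, so their error is $1/2$. Thus Assumption 4.3 cannot be omitted.

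### D. A Slowly Decaying Penalty

Let $\Omega$ be one point, $\mathcal G=[1/2,3/2]$, and $\lambda_n=n^{-a}$ with $0\le a<1/2$. Take $I(g)^2=1-|g-1|^\beta$ with $0<\beta<2-4a$. With $h=g-1$, the objective is a constant plus
$$\big[h-\log(1+h)\big]-\tfrac12\lambda_n|h|^\beta.$$
The bracket is nonnegative, and is at most $h^2$ for $h\ge0$.

At $h_0=(\lambda_n/8)^{1/(2-\beta)}<1/2$, this expression is at most $-\frac38\lambda_nh_0^\beta$. Every minimizer therefore has $|h|\ge(3/4)^{1/\beta}h_0$. Since $a/(2-\beta)<1/4$, this error decays more slowly than $n^{-1/4}$. For general penalties, the exponent $1/2$ in Theorem 4.2(a) thus cannot be lowered.

## VII. Conclusion and Remarks

The estimation bound of [1] follows from one second derivative and Markov's inequality. Given the decay of the penalty, it holds as printed on finite spaces. On infinite spaces it needs further hypotheses, and the same proof applies under Assumptions 4.2 and 4.3. For neural networks that violate Assumption 4.2, Theorem 4.1 still controls the error in $L^2(Q)$.

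We do not claim that these two assumptions describe every class for which (3.2) holds. For large nonparametric classes, the empirical process methods of [2] give better rates than a single cover. Our argument also assumes independent pairs, so it does not cover consecutive samples from one trajectory.
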